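# WORST-CASE COVERAGE OF BOOTSTRAP PERCENTILE INTERVALS FOR RANDOMLY TRIMMED MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efron's percentile interval for trimmed and Winsorized means is studied for $n$ i.i.d. observations with an arbitrary distribution. For the classical means, with trimming proportion $\gamma$ bounded away from $1/2$ and $n\gamma\to\infty$, we find the exact asymptotic worst-case error of each confidence limit and bound the two-sided error. A nominal 95% interval for the classical trimmed mean then has limiting coverage at least 87.9%, uniformly over all distributions. Among Hampel's, box plot and Kim's means with fixed tuning constants, only Kim's Winsorized means, which include Hampel's with $c=1$, admit a distribution-free guarantee. For the others the worst-case coverage tends to zero at every nominal level.

*Key words and phrases*: Randomly trimmed means, percentile bootstrap, uniform coverage, Kendall distribution function, median absolute deviation.

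## 1. Introduction

A randomly trimmed mean averages the observations lying between two levels computed from the sample, and the corresponding Winsorized mean first moves the other observations to the nearer level. The levels may be two quantiles (the classical means), the fences of a box plot, the median plus or minus $c$ median absolute deviations (Hampel (1985)), or the ends of the interval centered at the median that holds a given fraction of the data (Kim (1992)). All these parameters are defined for every distribution. Their inference theory is much less general. Chen and Giné (2004) prove that the bootstrap is consistent for such means when the levels are asymptotically linear and the distribution has a suitably regular density. We ask how much of the coverage of the percentile interval (Efron (1981)) remains when nothing is assumed about the distribution.

Consistency does not remain. The classical trimmed mean is asymptotically normal only if the trimming quantiles are unique (Stigler (1973)). Gribkova and Helmers (2008) show that Efron's bootstrap fails when there are gaps at these quantiles, whereas the $m$ out of $n$ bootstrap is consistent for each fixed distribution. Positive results for Efron's bootstrap assume smoothness (Hall and Padmanabhan (1992)) or moments (Resende (2024)), and the conservative intervals of Austern and Syrgkanis (2020) require approximation by smooth statistics. For the ordinary mean, no useful interval is valid over all distributions (Bahadur and Savage (1956)). For a trimmed mean, such intervals can be read off a confidence band for the distribution function. The method recommended on the basis of simulations, however, is the percentile interval (Wilcox (2012)), and we know of no result on its coverage over all distributions.

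For the classical means, with a proportion $\gamma$ trimmed from each side, $\gamma$ bounded away from $1/2$ and $n\gamma\to\infty$, we determine the asymptotic worst-case error of a percentile limit with nominal error $\alpha$. It is the value at $\alpha$ of the Kendall distribution function of a normal vector, bivariate for the trimmed mean and trivariate for the Winsorized mean. Its suprema over $\gamma$, approached as $\gamma\to0$, are respectively

$$\alpha\Big(1+\log\frac1\alpha\Big)\qquad\text{and}\qquad \alpha\Big(1+\log\frac1\alpha+\frac12\log^2\frac1\alpha\Big).$$

The two-sided worst-case error is not determined exactly, but we bound it closely. In particular, the 0.8% and 99.2% bootstrap percentiles of the trimmed mean form an asymptotic 95% interval, uniformly over all distributions. No such adjustment of the level can repair the equal-tailed basic bootstrap, $m$ out of $n$ or subsampling intervals for this mean.

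We then classify the other examples, with their tuning constants fixed. Kim's Winsorized means, and hence Hampel's Winsorized mean with $c=1$, also have a worst-case asymptotic error that vanishes with $\alpha$, although we do not find its value. For Hampel's means with $c\ne1$, and for the box plot means with fences beyond the quartiles, there is a fixed smooth density at which the coverage tends to zero at every nominal level. The worst-case coverage tends to zero for Kim's trimmed means as well.

The Gaussian shift description of an inconsistent bootstrap is familiar from Dümbgen (1993). Efron and Tibshirani (1998) study the bias of bootstrap probabilities of regions, and Wang, Marriott and Li (2017) compute local coverage of percentile intervals under parameter constraints. What we add is that, for the classical means, a single cone gives the worst case over all distributions.

Definitions are in Section 2 and the Gaussian problem is in Section 3. Section 4 treats the classical means and Section 5 the other examples.

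## 2. Definitions

Let $X,X_1,\dots,X_n$ be i.i.d. with law $P$, distribution function $F$ and quantile function $Q(u)=\inf\{x:F(x)\ge u\}$. Given levels $a=a(F)\le b=b(F)$, the trimmed and Winsorized means are

$$\theta(F)=E(X\mid a\le X\le b),\qquad \xi(F)=E\big((X\wedge b)\vee a\big).\tag{2.1}$$

Let $\mu=Q(1/2)$, and let $s_\beta$ be the $(1-\beta)$-quantile of $|X-\mu|$. Thus $s=s_{1/2}$ is the median absolute deviation.

*Examples.*

1. *Classical means.* Here $a=Q(\gamma)$ and $b=Q(1-\gamma)$, with $0<\gamma<1/2$. In this example we follow the usual convention for ties and take $\theta(F)=(1-2\gamma)^{-1}\int_\gamma^{1-\gamma}Q(u)\,du$. This agrees with (2.1) for continuous $F$. For a sample with $n\gamma$ an integer, it is the average of the $n-2n\gamma$ central order statistics.

2. *Hampel's means.* Here $a=\mu-cs$ and $b=\mu+cs$, with $c>0$.

3. *Box plot means.* Here $a=Q(1/4)-cR$ and $b=Q(3/4)+cR$, with $R=Q(3/4)-Q(1/4)$ and $c>0$.

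4. *Kim's means.* Here $a=\mu-s_\beta$ and $b=\mu+s_\beta$, with $0<\beta<1$. The choice $\beta=1/2$ gives Hampel's means with $c=1$.

Let $F_n^b$ be the empirical distribution function of $n$ draws with replacement from the sample, and let $\Pr_b$ denote probability given the sample. For a functional $T$, put $T_n^b=T(F_n^b)$. For $0<\alpha<1/2$, the *percentile interval* of nominal level $1-2\alpha$ is

$$I_n(\alpha)=\{t:\Pr\nolimits_b\{T_n^b\le t\}\ge\alpha,\ \Pr\nolimits_b\{T_n^b\ge t\}\ge\alpha\}.$$

It misses $T(F)$ exactly when one of

$$p_n^-=\Pr\nolimits_b\{T_n^b\le T(F)\},\qquad p_n^+=\Pr\nolimits_b\{T_n^b\ge T(F)\}$$

is less than $\alpha$. The worst-case errors are

$$e_n^\pm(\alpha)=\sup_P\Pr\{p_n^\pm<\alpha\},\qquad e_n(\alpha)=\sup_P\Pr\{T(F)\notin I_n(\alpha)\},$$

with suprema over all laws on $\mathbf R$. We call $T$ *calibrable* if $\lim_{\alpha\to0}\limsup_ne_n(\alpha)=0$.

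We write $X_i=Q(U_i)$, with $U_i$ independent and uniform on $(0,1)$, and resample the $U_i$. If $G$ is the empirical distribution function of the resampled uniforms, then $F_n^b=G\circ F$. With $\nu_n$ and $\nu_n^b$ the empirical and bootstrap empirical processes of the $U_i$, put

$$\Delta(u)=\sqrt n\,(G(u)-u)=\nu_n[0,u]+\nu_n^b[0,u].$$

This process does not depend on $P$. The symbols $\Pr$, $O_P$ and $o_P$ refer to the joint law of the sample and the resample. Inequalities between vectors are coordinatewise, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 3. A Gaussian problem

Let $Z$ be a centered normal vector with positive variances and distribution function $\Phi_Z$. Its *Kendall distribution function* (see Genest and Rivest (2001)) is

$$K_Z(\alpha)=\Pr\{\Phi_Z(Z)\le\alpha\}.$$

It depends only on the correlation matrix $\Sigma$, so we also write $K_\Sigma$. Clearly $K_Z(\alpha)\ge\alpha$. For $d$ independent coordinates, $\Phi_Z(Z)$ is a product of independent uniforms, and $K_Z$ equals

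$$K^{(d)}(\alpha)=\alpha\sum_{j=0}^{d-1}\frac{\log^j(1/\alpha)}{j!}.$$

If $Z'$ is an independent copy of $Z$, then

$$\Phi_Z(Z)=\Pr\{Z+Z'\ge0\mid Z\}.\tag{3.1}$$

For a Borel set $A$, put $\pi_A(z)=\Pr\{z+Z'\in A\}$. Let $\mathcal C_d$ be the compact set of $d\times d$ correlation matrices with nonnegative entries, singular ones included.

LEMMA 3.1. (a) *The map $(\Sigma,\alpha)\mapsto K_\Sigma(\alpha)$ is continuous on $\mathcal C_d\times(0,1)$.* (b) *If each coordinate of $Y$ is a linear combination of the coordinates of $Z$ with nonnegative coefficients, and has positive variance, then $K_Y\le K_Z$.*

PROOF. (a) Normal distribution functions with unit variances depend continuously on $\Sigma$ in the uniform norm. It therefore suffices to show that $\Phi_Z(Z)$ has no atoms when $Z\sim N(0,\Sigma)$. The vector $e=\Sigma\mathbf 1$ satisfies $e\ge\mathbf 1$. Write $Z=V+\zeta e$, where $\zeta=\mathbf 1^{\sf T}Z/\mathbf 1^{\sf T}\Sigma\mathbf 1$ is independent of $V$, and decompose $Z'$ in the same way. Then

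$$\Phi_Z(Z)=\Pr\{\zeta'\le\zeta+\min_j(V_j-V_j')/e_j\mid V,\zeta\}$$

is strictly increasing in $\zeta$ for fixed $V$, so it has no atoms.

(b) Since $Z+Z'\ge0$ implies $Y+Y'\ge0$, (3.1) gives $\Phi_Y(Y)\ge\Phi_Z(Z)$. □

Let $B$ be a Brownian bridge, and define

$$K_\gamma^T=K_{(B(\gamma),B(1-\gamma))},\qquad K_\gamma^W(\alpha)=\max_{\gamma\le u\le1-\gamma}K_{(B(\gamma),B(u),B(1-\gamma))}(\alpha).$$

Thus $K_\gamma^T$ corresponds to a normal pair with correlation $\gamma/(1-\gamma)$. By Lemma 3.1(a), both families are equicontinuous in $\alpha$ on compact subsets of $(0,1)$.

LEMMA 3.2. *Let $m$ be a probability measure on $[\gamma,1-\gamma]$ and let $Y=\int B\,dm$. Then $\operatorname{Var}Y\ge\gamma/2$, and*

$$K_{(Y,B(1-\gamma))}\le K_\gamma^T,\qquad K_{(Y,B(\gamma))}\le K_\gamma^T,\qquad K_{(B(\gamma),Y,B(1-\gamma))}\le K_\gamma^W.$$

*Moreover $K_\gamma^T\le K^{(2)}$ and $K_\gamma^W\le K^{(3)}$, with equality in the limit $\gamma\to0$.*

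PROOF. The variable $B(\gamma)+B(1-\gamma)$ has variance $2\gamma$, and covariance $\gamma$ with $B(u)$ for every $u\in[\gamma,1-\gamma]$. The Cauchy–Schwarz inequality gives the variance bound.

For such $u$, the correlation of $B(u)$ with $B(1-\gamma)$ is at least $\rho=\gamma/(1-\gamma)$. Since $\operatorname{sd}Y\le\int\operatorname{sd}B(u)\,dm$, the same is true of $Y$. A normal pair with correlation at least $\rho$ can be written as $(tZ_1+t'Z_2,Z_2)$, where $t,t'\ge0$ and $(Z_1,Z_2)$ has correlation $\rho$. Lemma 3.1(b) gives the first inequality, and time reversal gives the second.

For the third, put $\tau(u)=(u-\gamma)/(1-2\gamma)$ and write

$$B(u)=L(u)+\tilde B(u),\qquad L(u)=(1-\tau(u))B(\gamma)+\tau(u)B(1-\gamma).$$

The process $\tilde B$ is independent of $(B(\gamma),B(1-\gamma))$. Its standard deviation $\{(1-2\gamma)\tau(u)(1-\tau(u))\}^{1/2}$ is concave in $u$. Hence, with $\bar u=\int u\,dm$, the standard deviation of $\int\tilde B\,dm$ is $t$ times that of $\tilde B(\bar u)$, for some $t\in[0,1]$. So, jointly with $B(\gamma)$ and $B(1-\gamma)$, the variable $Y$ has the law of $tB(\bar u)+(1-t)L(\bar u)$. Lemma 3.1(b) applies again.

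Finally, $B(u)=(1-u)W(u/(1-u))$ for a Brownian motion $W$. Any $d$ values of $B$ are therefore nonnegative combinations of $d$ independent normal variables, which gives the bounds $K^{(2)}$ and $K^{(3)}$. The correlations of $B(\gamma)$, $B(1/2)$ and $B(1-\gamma)$ tend to zero with $\gamma$, and the limits follow from Lemma 3.1(a). □

The next lemma shows that the two one-sided errors cannot both be large. For $\alpha\le\kappa<1$, define

$$\Psi_\alpha(\kappa)=\kappa+\Phi\big(-2z_\alpha-\Phi^{-1}(\kappa)\big).$$

Differentiation shows that $\Psi_\alpha$ increases on $[\alpha,1)$. Also $\Psi_\alpha(\alpha)=2\alpha$.

LEMMA 3.3. *Let $A^-\cup A^+=\mathbf R^d$, $0<\alpha<1/2$ and $\alpha\le\kappa<1$. If $\Pr\{\pi_{A^\pm}(Z)<\alpha\}\le\kappa$ for both signs, then*

$$\Pr\{\pi_{A^-}(Z)\wedge\pi_{A^+}(Z)<\alpha\}\le\Psi_\alpha(\kappa).$$

PROOF. Write $Z=CW$ with $W$ standard normal, and let $D^\pm=\{w:\pi_{A^\pm}(Cw)<\alpha\}$. If $w\in D^-$ and $w'\in D^+$, then $\pi_{A^-}(Cw')-\pi_{A^-}(Cw)>1-2\alpha$. The total variation distance between $N(w,I)$ and $N(w',I)$ is $2\Phi(|w-w'|/2)-1$, so $|w-w'|>2z_\alpha$.

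The Gaussian isoperimetric inequality (Borell (1975), Sudakov and Tsirelson (1978)) states that the $r$-neighborhood of a set of standard normal measure $x$ has measure at least $\Phi(\Phi^{-1}(x)+r)$. Let $x\le\kappa$ be the larger of the measures of $D^-$ and $D^+$. Their sum is then at most $\Psi_\alpha(x)$ if $x\ge\alpha$, and at most $2\alpha$ otherwise. □

## 4. Worst-case coverage

### 4.1 *General monotone representations*

In this subsection $P$ and $T$ may vary with $n$. For fixed $d$, let $h_n:[0,1]\to\mathbf R^d$ have mean zero and covariance $\Sigma_n\in\mathcal C_d$ under the uniform law, with $\|h_n\|_\infty=o(\sqrt n)$. Put $Y_n=\nu_n(h_n)+\nu_n^b(h_n)$, and compute $\pi_A$ with covariance $\Sigma_n$. A set $A$ is *increasing* if $z\in A$ and $z'\ge z$ imply $z'\in A$.

LEMMA 4.1. *On a suitable extension of the probability space there are $Z_n\sim N(0,\Sigma_n)$ with the following property. Let $A_n$ be increasing Borel sets, let $\eta_n\downarrow0$, and let $E_n$ be events such that, with probability tending to one,*

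$$Y_n-\eta_n\mathbf 1\in A_n\ \Longrightarrow\ E_n\ \Longrightarrow\ Y_n+\eta_n\mathbf 1\in A_n.$$

*Then $\Pr_b(E_n)-\pi_{A_n}(Z_n)\to0$ in probability. The same holds for decreasing sets, with the signs of $\eta_n$ reversed.*

PROOF. Since $\|h_n\|_\infty=o(\sqrt n)$, the empirical covariance of $h_n$ is $\Sigma_n+o_P(1)$. Apply Lindeberg's theorem along subsequences on which $\Sigma_n$ converges, both to $\nu_n(h_n)$ and conditionally to $\nu_n^b(h_n)$. Together with Strassen's coupling theorem, this gives $Z_n$ and $\delta_n\to0$ such that, with probability tending to one:

- $|\nu_n(h_n)-Z_n|_\infty\le\delta_n$;
- the conditional law of $\nu_n^b(h_n)$ is within Prokhorov distance $\delta_n$ of $N(0,\Sigma_n)$, for the maximum norm.

Let $t_n=\eta_n+2\delta_n$ and $e=\Sigma_n\mathbf 1\ge\mathbf 1$. Because $A_n$ is increasing,

$$\pi_{A_n}(Z_n-t_ne)-o_P(1)\le\Pr\nolimits_b(E_n)\le\pi_{A_n}(Z_n+t_ne)+o_P(1).$$

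The total variation distance between $N(te,\Sigma_n)$ and $N(0,\Sigma_n)$ is at most $|t|(\mathbf 1^{\sf T}\Sigma_n\mathbf 1)^{1/2}\le|t|d$. The result follows. Decreasing sets are handled by taking complements. □

The following condition takes the place of asymptotic linearity. It requires no rate of convergence and no limit distribution for $T_n^b$.

(M) There are $h_n$ as above, $\eta_n\downarrow0$, and coordinatewise nondecreasing Borel functions $S_n:\mathbf R^d\to\mathbf R$ such that, with probability tending to one,

$$S_n(Y_n-\eta_n\mathbf 1)\le T(F)-T_n^b\le S_n(Y_n+\eta_n\mathbf 1).$$

THEOREM 4.1. *Assume* (M), *and put $A_n^-=\{S_n\ge0\}$ and $A_n^+=\{S_n\le0\}$. Let $0<\alpha<\alpha'<1/2$, and let $\kappa_n\in[\alpha',1)$ satisfy $\Pr\{\pi_{A_n^\pm}(Z_n)<\alpha'\}\le\kappa_n$ for both signs. Then*

$$\Pr\{p_n^\pm<\alpha\}\le\kappa_n+o(1),\qquad \Pr\{T(F)\notin I_n(\alpha)\}\le\Psi_{\alpha'}(\kappa_n)+o(1).$$

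*If $S_n(0)=0$, one may take $\kappa_n=K_{\Sigma_n}(\alpha')$.*

PROOF. Lemma 4.1 gives $p_n^\pm=\pi_{A_n^\pm}(Z_n)+o_P(1)$. This proves the first bound, and Lemma 3.3 proves the second. If $S_n(0)=0$, then $A_n^-\supseteq\{z\ge0\}$ and $A_n^+\supseteq\{z\le0\}$, and (3.1) gives the last assertion. □

### 4.2 *The classical trimmed and Winsorized means*

Let $w=0$ for the trimmed mean and $w=\gamma$ for the Winsorized mean, and set

$$\Lambda(u)=\big((u\wedge(1-\gamma))-\gamma\big)_++wI\{u\ge\gamma\}+wI\{u\ge1-\gamma\}.$$

Then $T(F)$ is the mean of the distribution function $\Lambda\circ F/\Lambda(1)$. Let $M$ be the image of Lebesgue measure under $F$, restricted to $(0,1)$. It is finite on compact subsets of $(0,1)$, and

$$\Lambda(1)\,(T(F)-T_n^b)=\int\big[\Lambda(G(u))-\Lambda(u)\big]\,M(du).\tag{4.1}$$

The law $P$ enters only through $M$. Every finitely supported $M$ arises from a discrete law: its atoms are the cumulative probabilities, and their weights are the gaps between consecutive support points.

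THEOREM 4.2. *Let $0<\alpha<1/2$, and let $\gamma=\gamma_n$ satisfy $n\gamma_n\to\infty$ and $\limsup\gamma_n<1/2$. Put $K=K_{\gamma_n}^T$ for the classical trimmed mean and $K=K_{\gamma_n}^W$ for the classical Winsorized mean. Then*

$$e_n^\pm(\alpha)=K(\alpha)+o(1),$$

$$K(\alpha)-o(1)\le e_n(\alpha)\le\Psi_\alpha(K(\alpha))+o(1).$$

*In particular, both means are calibrable.*

PROOF. *Verification of* (M). Take any sequence of laws. Put

$$\omega=(n\gamma)^{-1/4},\qquad\varepsilon=\gamma\omega,\qquad\sigma^2=\gamma(1-\gamma),\qquad u_1=\gamma,\qquad u_2=1-\gamma.$$

Let $J_j=[u_j-\varepsilon,u_j+\varepsilon]$ for $j=1,2$, and let $J_0=(u_1+\varepsilon,u_2-\varepsilon)$. Let $\Omega_n$ be the event that $|G(u)-u|<\varepsilon$ at the four points $u_j\pm\varepsilon$ and that

$$\sup_{u\in J_j}|\Delta(u)-\Delta(u_j)|\le\sigma\omega^{1/4},\qquad j=1,2.$$

Each of the first four requirements fails with probability at most $4\gamma/(n\varepsilon^2)=4\omega^2$, by Chebyshev's inequality. The suprema have expectation $O(\sqrt\varepsilon)=O(\sigma\omega^{1/2})$. This follows from the maximal inequality for VC classes (van der Vaart and Wellner (1996), Theorem 2.14.1), applied to $\nu_n$ and conditionally to $\nu_n^b$, with envelope $I_{J_j}$. Thus $\Pr(\Omega_n)\to1$.

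On $\Omega_n$, for large $n$, the monotonicity of $G$ shows that the integrand in (4.1) vanishes outside $J_1\cup J_0\cup J_2$ and equals $\Delta(u)/\sqrt n$ on $J_0$. On $J_j$ it equals $\Lambda_j(G(u))-\Lambda_j(u)$, where

$$\Lambda_1(t)=(t-u_1)_++wI\{t\ge u_1\},\qquad\Lambda_2(t)=(t\wedge u_2)+wI\{t\ge u_2\}.$$

Let $m$ be the normalized restriction of $M$ to $J_0$, or any probability measure on $J_0$ if $M(J_0)=0$. Put $\sigma_m^2=\operatorname{Var}\int B\,dm$, and take

$$h_{n0}=\sigma_m^{-1}\int(I_{[0,u]}-u)\,m(du),\qquad h_{nj}=\sigma^{-1}(I_{[0,u_j]}-u_j),\quad j=1,2.$$

By Lemma 3.2, these functions are bounded by $(2/\gamma)^{1/2}=o(\sqrt n)$. Their covariance $\Sigma_n$ is the correlation matrix of $(\int B\,dm,B(u_1),B(u_2))$, which belongs to $\mathcal C_3$. So (M) holds with $\eta_n=\omega^{1/4}$ and

$$\Lambda(1)S_n(z)=\frac{M(J_0)\sigma_mz_0}{\sqrt n}+\sum_{j=1}^2\int_{J_j}\Big[\Lambda_j\Big(u+\frac{\sigma z_j}{\sqrt n}\Big)-\Lambda_j(u)\Big]M(du).$$

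*Upper bounds.* We have $S_n(0)=0$. For the Winsorized mean, Lemma 3.2 therefore allows $\kappa_n=K_\gamma^W(\alpha')$ in Theorem 4.1.

For the trimmed mean one dimension can be saved. Here $\Lambda_1$ is convex, so $\Lambda_1(u+t)-\Lambda_1(u)\ge tI\{u\ge u_1\}$. Hence there are $c_0,c_1\ge0$ with $S_n(z)\ge c_0z_0+c_1z_1$ whenever $z_2\ge0$, and

$$A_n^-\supseteq\{c_0z_0+c_1z_1\ge0,\ z_2\ge0\}.$$

If $c_0=c_1=0$, this set is a half-space and $\Pr\{\pi_{A_n^-}(Z_n)<\alpha'\}\le\alpha'$. Otherwise the two linear forms, evaluated at $Z_n$, have the law of positive multiples of $\int B\,dm'$ and $B(1-\gamma)$, for some probability measure $m'$ on $[\gamma,1-\gamma]$. Then (3.1) and Lemma 3.2 bound the same probability by $K_\gamma^T(\alpha')$. The concavity of $\Lambda_2$ gives, in the same way,

$$A_n^+\supseteq\{c_0z_0+c_2z_2\le0,\ z_1\le0\}$$

for some $c_2\ge0$. So $\kappa_n=K_\gamma^T(\alpha')$ is allowed.

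The sequence of laws was arbitrary. Letting $\alpha'\downarrow\alpha$ and using equicontinuity proves all the upper bounds.

*Lower bound for the trimmed mean.* Take $u=\gamma+2\varepsilon$ and $M=\omega\delta_u+\delta_{u_2}$. On $\Omega_n$, the right side of (4.1) is

$$n^{-1/2}\big\{\omega\Delta(u)+\Delta(u_2)\wedge0\big\}.$$

Both $\Delta(u)/\sigma$ and $\Delta(u_2)/\sigma$ are asymptotically $N(0,2)$, and $\omega\to0$. So the event $\{T_n^b\le T(F)\}$ differs from $\{\Delta(u)\ge0,\ \Delta(u_2)\ge0\}$ by an event of probability $o(1)$. The correlation of $B(u)$ and $B(u_2)$ is $\gamma/(1-\gamma)+o(1)$. Lemma 4.1, (3.1) and Lemma 3.1(a) give $\Pr\{p_n^-<\alpha\}=K_\gamma^T(\alpha)+o(1)$. The reflected law does the same for $p_n^+$.

*Lower bound for the Winsorized mean.* Choose $u\in J_0$ attaining the maximum in $K_\gamma^W(\alpha)$ up to $o(1)$. This is possible because moving $u$ by $O(\varepsilon)=o(\gamma)$ changes the correlations by $o(1)$. Put $v=\{u(1-u)/n\}^{1/2}$, and take

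$$M=\omega'\delta_{u_1}+\delta_u+\omega'\delta_{u_2},\qquad\omega'=\omega\{u(1-u)/\gamma\}^{1/2}.$$

On $\Omega_n$, the middle atom contributes $\Delta(u)/\sqrt n$ to (4.1), and this contribution divided by $v$ is asymptotically $N(0,2)$. The atom at $u_j$ contributes $O_P(\omega v)$ if $\Delta(u_j)\ge0$, and at most $-\omega'\gamma=-v/\omega$ otherwise. So, up to probability $o(1)$,

$$\{T_n^b\le T(F)\}=\{\Delta(u_1)\ge0,\ \Delta(u)\ge0,\ \Delta(u_2)\ge0\}.$$

As before, $\Pr\{p_n^-<\alpha\}=K_\gamma^W(\alpha)+o(1)$.

For $p_n^+$, move the two outer atoms to $u_j'=u_j-n^{-2}$. Each now contributes $O_P(\omega v)$ if $G(u_j')<u_j$, and at least $v/\omega$ otherwise. The same argument applies with the negative orthant.

Finally $e_n\ge e_n^\pm$, and calibrability follows from $K\le K^{(3)}$ and $\Psi_\alpha(\kappa)\le\kappa+\alpha$. □

For a nominal 95% interval, $\alpha=0.025$, Theorem 4.2 and Lemma 3.2 give the following limiting worst-case coverages.

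| Mean | $K^{(d)}(\alpha)$ | $\Psi_\alpha(K^{(d)}(\alpha))$ | Coverage, any $\gamma_n$ as in the theorem | Coverage, if also $\gamma_n\to0$ |
|---|---|---|---|---|
| Trimmed ($d=2$) | 0.1172 | 0.1204 | at least 0.879 | between 0.879 and 0.883 |
| Winsorized ($d=3$) | 0.2873 | 0.2877 | at least 0.712 | between 0.712 and 0.713 |

For $\alpha=0.008$ we have $\Psi_\alpha(K^{(2)}(\alpha))<0.048$. So $I_n(0.008)$ is a uniform asymptotic 95% interval for the classical trimmed mean. Where the bootstrap central limit theorem holds with a nondegenerate limit, the cost of this guarantee is a factor $z_{0.008}/z_{0.025}\approx1.23$ in length.

*Remark.* Let $P$ be supported on $\{0,1\}$ with $P\{1\}$ slightly larger than $\gamma$, so that $\theta(F)>0$. This law shows two things.

First, the whole sample is zero with probability arbitrarily close to $(1-\gamma)^n$. Hence $e_n(\alpha)\ge(1-\gamma)^n$ for every $\alpha$, and the condition $n\gamma_n\to\infty$ cannot be dropped.

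Second, fix $\gamma$ and take $P\{1\}=\gamma+n^{-2}$. The sample trimmed mean $\theta_n$ is zero with probability tending to $1/2$, while every resampled trimmed mean $\theta^*$ is nonnegative. On that event, an equal-tailed interval obtained by inverting the law of a rescaled $\theta^*-\theta_n$ has upper end at most zero. The basic bootstrap, $m$ out of $n$ and subsampling intervals thus have worst-case asymptotic error at least $1/2$ at every level. Andrews and Guggenberger (2010) describe this kind of nonuniformity in general.

## 5. Hampel's, box plot and Kim's means

### 5.1 *Kim's Winsorized means*

Kim's levels are not monotone functions of the data. The next lemma provides a substitute for monotonicity.

LEMMA 5.1. *Let $\Pi$ be a law with distribution function $H$ and Kim levels $a'\le b'$, and let $a\le b$ satisfy $a'+b'\le a+b$. Suppose that either*

(i) $\Pi[a,b]\ge1-\beta$ *and* $\Pi[b,\infty)\ge\beta/2$, *or*

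(ii) $\Pi(a,b)<1-\beta$ *and* $\Pi(b,\infty)\le\beta/2$.

*Then $\xi(H)\le\int((x\wedge b)\vee a)\,dH(x)$.*

PROOF. With oriented integrals, the left side minus the right side is

$$\int_a^{a'}H(t)\,dt+\int_b^{b'}(1-H(t))\,dt.\tag{5.1}$$

This is nonpositive if $a'\le a$ and $b'\le b$. Recall that $\Pi[a',b']\ge1-\beta\ge\Pi(a',b')$.

Assume (i). The interval $[a'+b'-b,b]$ has the same center as $[a',b']$ and contains $[a,b]$. So $b'\le b$, by the minimality in the definition of $s_\beta$. If $a'>a$, then $0<a'-a\le b-b'$. For $t<b$ we have $1-H(t)\ge\beta/2$, and for $t<a'$ we have

$$H(t)\le\beta-\Pi(b',\infty)\le\beta-\Pi[b,\infty)\le\beta/2.$$

Hence (5.1) is nonpositive.

Assume (ii). The interval $[a',b']$ is not contained in $(a,b)$. Together with $a'+b'\le a+b$, this forces $a'\le a$. If $b'>b$, then $0<b'-b\le a-a'$. For $t\ge b$ we have $1-H(t)\le\beta/2$, and for $t\ge a'$ we have

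$$H(t)\ge\beta-\Pi[b',\infty)\ge\beta-\Pi(b,\infty)\ge\beta/2.$$

Again (5.1) is nonpositive. □

THEOREM 5.1. *For every fixed $\beta\in(0,1)$, Kim's Winsorized mean is calibrable. In particular, so is Hampel's Winsorized mean with $c=1$.*

PROOF. Let $P$ be arbitrary, with Kim levels $a$ and $b$. Since $P[a,b]\ge1-\beta\ge P(a,b)$, there are

$$u\in[F(a-),F(a)],\qquad v\in[F(b-),F(b)],\qquad\text{with }v-u=1-\beta.$$

Put $\delta=\sqrt n(\beta/2-u)=\sqrt n(1-\beta/2-v)$. We apply Lemma 5.1 with $H=G\circ F$. Condition (i) holds if $\Delta(u)\le\Delta(v)\le\delta$, and condition (ii) holds if $\Delta(u)>\Delta(v)\ge\delta$. If $\Delta(1/2)>0$, then every median of $H$ is at most $\mu$, so $a'+b'\le a+b$. Also,

$$\int((x\wedge b)\vee a)\,dH-\xi(F)=-n^{-1/2}\int_a^b\Delta(F(t))\,dt.$$

Thus $\xi_n^b\le\xi(F)$ whenever

$$\Delta(1/2)>0,\qquad\int_a^b\Delta(F(t))\,dt\ge0,\qquad\text{and}\quad\Delta(u)\le\Delta(v)\le\delta\ \text{ or }\ \Delta(u)>\Delta(v)\ge\delta.\tag{5.2}$$

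We show that (5.2) holds throughout one of two fixed balls. Let $n\ge16/\beta^2$ and $r=(1-\beta)/8$, and set

$$g_1(t)=\frac t2\wedge\frac{1-t}\beta,\qquad g_2(t)=\frac8\beta\Big((1-t)\wedge\frac{4t}\beta\Big).$$

Both functions are nonnegative and vanish at $0$ and $1$.

Suppose that $\delta\ge1$ and $\|\Delta-g_1\|_\infty<r$. Then $v<1-\beta/2$, and $g_1(t)=t/2$ on $[0,1-\beta/2]$. This gives $\Delta(1/2)>0$ and $\Delta(u)<\Delta(v)<1\le\delta$. On $[\mu,b)$, which is half of $[a,b]$, we have $1/2\le F\le v$ and hence $g_1\circ F\ge1/4$. Since $r<1/8$, the integral in (5.2) is nonnegative.

Suppose instead that $\delta<1$ and $\|\Delta-g_2\|_\infty<r$. Then $u>\beta/4$, and $g_2(t)=8(1-t)/\beta$ on $[\beta/4,1]$. This gives $\Delta(1/2)>0$ and $\Delta(u)>\Delta(v)$. If $v\le1-\beta/4$, then $\Delta(v)>2-r>\delta$. If $v>1-\beta/4$, then $\delta<-1<\Delta(v)$. On $[a,\mu)$ we have $u\le F\le1/2$ and hence $g_2\circ F\ge4/\beta$, so the integral in (5.2) is again nonnegative.

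Put $\chi_j(x)=(1-\|x-g_j\|_\infty/r)_+$. We have proved that, for every $P$,

$$p_n^-\ge\min_{j=1,2}E_b\,\chi_j(\Delta),$$

and the right side does not depend on $P$. The $\chi_j$ are bounded and Lipschitz. By Donsker's theorem and its bootstrap version (Bickel and Freedman (1981)), the right side converges in law to

$$V=\min_{j=1,2}E[\chi_j(B+B')\mid B],$$

where $B'$ is an independent Brownian bridge. The support of $B'$ consists of all continuous functions vanishing at $0$ and $1$, so $V>0$ a.s. Therefore $\limsup_ne_n^-(\alpha)\le\Pr\{V\le\alpha\}$, which tends to zero with $\alpha$.

The argument holds whichever medians of $F$ and $H$ are used. It therefore applies to the reflected data and gives the same bound for $e_n^+$. □

### 5.2 *The remaining means*

We use two standard facts. First, consider the functions $I_{[x,y]}(t)$, $tI_{[x,y]}(t)$ and $(t\wedge y)\vee x$, with $x$ and $y$ in a bounded set. Indexed by these functions, $\sqrt n(F_n^b-F)$ is bounded in probability and asymptotically equicontinuous (Giné and Zinn (1990)). Second, the largest multiplicity in a resample from a continuous law is $O_P(\log n)$. We also note that Markov's inequality gives

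$$\Pr\{T(F)\in I_n(\alpha)\}\le\alpha^{-1}\Pr\{T_n^b\le T(F)\}.\tag{5.3}$$

THEOREM 5.2. (a) *Let $T$ be Hampel's trimmed or Winsorized mean with $c\ne1$, or a box plot trimmed or Winsorized mean with $c>0$. There is a $C^\infty$ density, positive except at one or two points, under which $\Pr\{T(F)\in I_n(\alpha)\}\to0$ for every $\alpha\in(0,1/2)$.*

(b) *Let $T$ be Kim's trimmed mean with $0<\beta<1$, which includes Hampel's trimmed mean with $c=1$. For every $\alpha\in(0,1/2)$,*

$$\inf_{P\ \mathrm{continuous}}\ \limsup_n\Pr\{T(F)\in I_n(\alpha)\}=0.$$

*In all these cases $e_n(\alpha)\to1$.*

PROOF. (a) We make the levels fluctuate slowly along a line on which the mean has a strict local minimum.

For Hampel's means, start from an even smooth density $f$ with $P[-1,1]=1/2$, positive except at $\pm1$ and equal to $(|x|-1)^2$ near these points. Then $a=-c$ and $b=c$. Put $\lambda=\lambda'=c$ and $t_n=s_n^b-1$.

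For the box plot means, start from a smooth density with quartiles $\pm1$, positive except at $1$ and equal to $(x-1)^2$ near $1$. Then $b=-a=1+2c$. Choose the tails so that $cF(a)=(1+c)(1-F(b))$. Put $\lambda=c$ and $\lambda'=1+c$, and let $t_n$ be the upper bootstrap quartile minus $1$.

In both cases $a,b\notin\{-1,0,1\}$ and $\lambda F(a)=\lambda'(1-F(b))$. We can modify $f$ near $a$ and $b$, keeping it smooth and positive there, so as to give $f(a),f(b)$ any positive values and $f'(a),f'(b)$ any values. Small corrections on each side of $a$ and $b$ restore the mass and the first moment on that side. The levels, $F(a)$, $F(b)$, $\theta$ and $\xi$ are then unchanged.

For the trimmed and the Winsorized mean respectively, define

$$D(t)=\int_{a-\lambda t}^{b+\lambda't}(x-\theta)f(x)\,dx,\qquad D(t)=E\big[(X\wedge(b+\lambda't))\vee(a-\lambda t)\big]-\xi.$$

In both cases $D(0)=0$. In the first,

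$$D'(0)=\lambda(a-\theta)f(a)+\lambda'(b-\theta)f(b).$$

Since $a<\theta<b$, we can choose $f(a)$ and $f(b)$ to make this zero. We then choose $f'(b)$ so large that $D''(0)>0$. In the second,

$$D'(0)=\lambda'(1-F(b))-\lambda F(a)=0,\qquad D''(0)=\lambda^2f(a)-\lambda'^2f(b),$$

and we choose $f(a)$ so large that $D''(0)>0$.

The bootstrap median in Hampel's case, and the lower bootstrap quartile in the box plot case, have error $O_P(n^{-1/2})$. So

$$a_n^b=a-\lambda t_n+O_P(n^{-1/2}),\qquad b_n^b=b+\lambda't_n+O_P(n^{-1/2}),$$

and $t_n\to0$ in probability. In Hampel's case, the interval $[\mu_n^b-s_n^b,\mu_n^b+s_n^b]$ has $P$-measure $1/2+2t_n^3/3+O_P(1/n)$ and $F_n^b$-measure $1/2+O_P(n^{-1}\log n)$. By equicontinuity,

$$\tfrac23\sqrt n\,t_n^3=-\sqrt n\int_{[-1,1]}d(F_n^b-F)+o_P(1).$$

In the box plot case, similarly, $\frac13\sqrt n\,t_n^3=-\sqrt n(F_n^b-F)(1)+o_P(1)$. In both cases $n^{1/6}t_n$ converges in law to the cube root of a nondegenerate normal variable.

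Now $T_n^b-T(F)$ has the sign of the expression defining $D$, computed with $F_n^b$ and the bootstrap levels. That expression is $D(t_n)+O_P(n^{-1/2})$. Since $D(t_n)\sim D''(0)t_n^2/2$ has exact order $n^{-1/3}$ in probability, $\Pr\{T_n^b\le T(F)\}\to0$. Apply (5.3).

(b) Let $P$ be continuous, with unique median $0$ and $P[-1,1]=1-\beta$, and suppose that:

- $P$ has no mass in $(-1-\eta,-1)\cup(1-\eta,1)$, for some $\eta>0$;
- $P$ has positive mass in $(-1,-1+t)$ and in $(1,1+t)$, for every $t>0$;
- $\int_{-1}^1x^2\,dF=\epsilon$.

Such laws exist with $\epsilon$ arbitrarily small: place almost all the mass of $[-1,1]$ near $0$. For small $\epsilon$ we have $|\theta|\le1/4$. The population levels are $\pm1$, and the bootstrap levels converge to them in probability.

With probability tending to one, passing from $[-1,1]$ to $[a_n^b,b_n^b]$ can lose $P$-mass only at the left end and gain it only at the right end. Call these masses $\ell_n$ and $r_n$. The $F_n^b$-measure of $[a_n^b,b_n^b]$ is $1-\beta+O_P(n^{-1}\log n)$, so equicontinuity gives

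$$\sqrt n(\ell_n-r_n)=N_n+o_P(1),\qquad N_n=\sqrt n\int_{[-1,1]}d(F_n^b-F).$$

Both the loss and the gain raise the mean. Precisely, put $N_n'=\sqrt n\int_{[-1,1]}(x-\theta)\,d(F_n^b-F)$. Then

$$\sqrt n\int_{[a_n^b,b_n^b]}(x-\theta)\,dF_n^b\ \ge\ N_n'+\tfrac12\sqrt n(\ell_n+r_n)+o_P(1)\ \ge\ N_n'+\tfrac12|N_n|+o_P(1).$$

Here $N_n$ converges in law to $N(0,2\beta(1-\beta))$, while $EN_n'^2\le2\epsilon$. So $\limsup_n\Pr\{\theta_n^b\le\theta\}$ tends to zero with $\epsilon$, and (5.3) completes the proof. □
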